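# Localization rates for nonlocal gradient-based optimal control with measurable coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast optimal control problems for the truncated fractional gradient localize as the horizon $\delta$ vanishes. The state minimizes a quadratic energy whose coefficient is a symmetric measurable tensor with spectrum in $[1/K,K]$. The domain is bounded and either convex or $C^2$, and the cost is convex, with a Lipschitz gradient and a positive control penalty. Optimal values, and optimal controls and states in $L^2$, converge at the rate $\delta^\alpha$, where $\alpha=2K/(K^2+1)$. For mass-normalized kernels this holds uniformly as the fractional order tends to $1$. For every $K>1$ we construct examples showing that no larger exponent is valid in all dimensions. In each fixed dimension $n\ge2$, and for $K>2$, the exponent cannot exceed $2/K$.

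## 1. Introduction

This paper concerns the optimal control problems

$$
\begin{cases}
\min\{\mathcal F(u,g)\ |\ (u,g)\in H^{s,2,\delta}_0(\Omega_{-\delta};\mathbb R^n)\times Z_{\rm ad}\},\\[2pt]
u\ \text{ minimizes }\ v\mapsto \frac12\int_\Omega \mathbb A(x)D^s_\delta v:D^s_\delta v\,dx-\int_\Omega g\cdot v\,dx .
\end{cases}
$$

Here $D^s_\delta$ is the nonlocal gradient of order $s\in(0,1)$ and horizon $\delta>0$ introduced in [1], and $Z_{\rm ad}$ is a box of controls. The coefficient $\mathbb A$ is symmetric, measurable and satisfies $K^{-1}\le\mathbb A\le K$.

Cueto and Siktar [5] studied such problems, also for more general energies. In the quadratic case they proved that the optimal pairs $(\bar u_\delta,\bar g_\delta)$ converge, as $\delta\to0^+$, to the optimal pair $(\bar u,\bar g)$ of the local problem. Their argument uses $\Gamma$-convergence and gives no rate. In [5, Section 5] they ask for rates, suggesting higher regularity of solutions as the route. They also ask about the simultaneous limit $\delta\to0^+$, $s\to1^-$.

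We show that for quadratic energies an algebraic rate holds without any regularity of $\mathbb A$. Its exponent is

$$
\alpha=\frac{2K}{K^2+1}. \tag{1.1}
$$

Let $\Omega$ be bounded and convex or $C^2$, and let the cost be convex with a Lipschitz gradient and a positive control penalty. Theorem 4.4 gives

$$
\|\bar g_\delta-\bar g\|_{L^2}+\|\bar u_\delta-\bar u\|_{L^2}+\|D^s_\delta\bar u_\delta-\nabla\bar u\|_{L^2}^2+|\mathcal F(\bar u_\delta,\bar g_\delta)-\mathcal F(\bar u,\bar g)|\le C\delta^{\alpha}. \tag{1.2}
$$

Our kernels are normalized by their mass. With this normalization $C$ stays bounded as $s\to1^-$, so the simultaneous limit is included.

Our main purpose is to show how little room (1.2) leaves for improvement. Theorem 5.1 provides tracking problems on a convex domain for which **each** of the four terms in (1.2) is at least $c\delta^\beta$ for all small $\delta$, in the following cases.

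| Dimension | Ellipticity | Coefficient | $\beta$ |
|---|---|---|---|
| $n\ge n_K$ | $K>1$ | symmetric tensor | $\alpha+e^{-c_K\sqrt n}$ |
| $n\ge2$ | $K>2$ | symmetric tensor | $2/K=(1+K^{-2})\alpha$ |
| $n\ge2$ | $K>1+\sqrt2$ | scalar, two-valued | $\frac8\pi\arctan\frac1K$ |

By the first line, **(1.1) is the largest exponent valid in all dimensions**. The second locates the best exponent in each fixed dimension up to a factor $1+K^{-2}$; we do not determine it exactly. The tensors in these two lines define convex densities of the general kind admitted in [5, Subsection 2.4]. The third line lies in the narrower weighted Laplacian class of [5, Subsection 3.2]. Even there, no algebraic rate independent of $K$ is possible.

We now describe the closest earlier work. The $\Gamma$-convergence of the energies is due to Cueto, Kreisbeck and Schönberger [4], who also show that $D^s_\delta u-\nabla u=O(\delta^2)$ for a fixed smooth $u$. Siktar [13] uses $\Gamma$-convergence to localize control problems with quasi-minimization constraints. Han, Scott and Tian [8] study rates for parametrized variational problems, with applications that include half-space nonlocal gradients. We know of no earlier rate for the problems of [5] with measurable coefficients.

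The localization error turns out to be governed by the energy of the local state in a boundary layer of width $\delta$. For scalar equations, Davies [6] bounded this energy using Hardy's inequality. On convex domains his method gives the exponent $1/K$, which Theorem 4.1 raises to $\alpha$, also for systems. The number $\alpha$ already occurs in planar quasiconformal theory: the bound of Prause and Smirnov [12, Theorem 3.1] for the quasisymmetric integral means spectrum equals $1-\alpha$ at $t=2$. That setting corresponds to a single equation in the plane. Their proof uses holomorphic motions, and sharpness is only conjectured in [12].

Several of our tools are classical. We use the translation operators of [1, 3], the Aubin–Nitsche duality argument, and weighted test functions in the spirit of [6, 9]. Building a coefficient around a prescribed solution goes back to De Giorgi [7]. The second and third examples adapt the singular solutions of Meyers [10] and of Piccinini and Spagnolo [11]. The first uses a different construction, with oscillations at all scales along a flat piece of the boundary.

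Section 2 fixes the framework and Section 3 states the control problems. Section 4 proves (1.2), Section 5 constructs the examples, and Section 6 lists open questions.

## 2. Preliminaries and notation

### 2.1. Basic definitions

Throughout, $n\ge2$, $\delta\in(0,1]$, and $\Omega\subset\mathbb R^n$ is a bounded domain that is convex or has $C^2$ boundary. We set

$$
d(x)=\operatorname{dist}(x,\mathbb R^n\setminus\Omega),\qquad \Omega_{-r}=\{d>r\},\qquad \Gamma_r=\Omega\setminus\Omega_{-r}.
$$

Functions on $\Omega$ are extended by zero. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ product, and $\|\cdot\|$ for the $L^2$ norm and the operator norm on $L^2$. Also, $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. The positive constants $c,C$ never depend on $\delta$.

We use the rescaled kernels of [5, Subsection 4.2].

**Assumption 2.1 (Kernel).** The function $w\in C^\infty([0,\infty))$ is nonincreasing, equals $1$ on $[0,b_0]$ and vanishes on $[b_1,\infty)$, where $0<b_0<b_1<1$. We put

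$$
\rho^s(x)=c_s\frac{w(|x|)}{|x|^{n-1+s}},\qquad \rho^s_\delta=\delta^{-n}\rho^s(\cdot/\delta),
$$

with $c_s$ determined by $\int\rho^s=n$. In particular, $c_s\le C(n,w)(1-s)$.

The nonlocal gradient is

$$
D^s_\delta u(x)=\int\frac{u(x)-u(y)}{|x-y|}\otimes\frac{x-y}{|x-y|}\,\rho^s_\delta(x-y)\,dy
$$

for smooth $u$, and it extends by density. The state space $X_\delta=H_0^{s,2,\delta}(\Omega_{-\delta};\mathbb R^n)$ consists of the functions in $H^s(\mathbb R^n;\mathbb R^n)$ that vanish outside $\Omega_{-\delta}$; see [5, Section 2].

### 2.2. Functional analytic framework

The function

$$
Q(x)=c_s\int_{|x|}^\infty w(r)r^{-n-s}\,dr
$$

is a radial probability density supported in $\{|x|\le b_1\}$. Let $\mathcal Q_\delta$ be convolution with $\delta^{-n}Q(\cdot/\delta)$. We use two facts from [2], in the form given in [4, Lemmas 2.6 and 2.9]. For each fixed $s$,

$$
D^s_\delta u=\nabla\mathcal Q_\delta u,\qquad c(1+|\xi|)^{s-1}\le\widehat Q(\xi)\le C(1+|\xi|)^{s-1}. \tag{2.1}
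$$

Hence $\mathcal Q_\delta:H^s(\mathbb R^n)\to H^1(\mathbb R^n)$ is an isomorphism. Its inverse $\mathcal P_\delta$ is convolution with $\delta^{-n}P(\cdot/\delta)$, where $P$ is the tempered distribution with $\widehat P=1/\widehat Q$. The space $V_\delta=\mathcal Q_\delta X_\delta$ is a closed subspace of $H^1_0(\Omega;\mathbb R^n)$, and

$$
v=0\ \text{ on }\Gamma_{(1-b_1)\delta}\qquad\text{for all }v\in V_\delta. \tag{2.2}
$$

**Lemma 2.2 (Kernel estimates).** The distribution $P$ is $C^1$ away from the origin, and

$$
|P(x)|+|\nabla P(x)|\le C|x|^{-n-3}\qquad(x\ne0), \tag{2.3}
$$

$$
\|u-\mathcal Q_\delta u\|\le C\delta\|\nabla\mathcal Q_\delta u\|\qquad(u\in H^s(\mathbb R^n)). \tag{2.4}
$$

There is $s_0=s_0(n,w)<1$ such that $C$ can be chosen independently of $s\in[s_0,1)$.

*Proof.* An integration by parts in the definition of $Q$ gives

$$
(1-s)Q-\operatorname{div}(xQ)=-c_s\int_{|x|}^\infty w'(r)r^{1-n-s}\,dr .
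$$

The right side is supported in the unit ball and is constant near the origin. After division by $1-s$, it is bounded in every $C^k$ uniformly in $s$. Writing $\widehat Q(\xi)=q(|\xi|)$, we obtain

$$
tq'(t)+(1-s)q(t)=(1-s)\vartheta(t), \tag{2.5}
$$

where $\vartheta(0)=1$, and $\vartheta$ and its derivatives are bounded and rapidly decreasing, uniformly in $s$. Therefore

$$
q(t)=(1-s)\,t^{s-1}\int_0^t r^{-s}\vartheta(r)\,dr=\max\{1,t\}^{s-1}\big(1+O(1-s)\big)
$$

uniformly in $t$. So the constants in (2.1) are uniform for $s$ close to $1$, and the same is true of all constants below.

Induction in (2.5) gives $|(t\partial_t)^kq|\le C_kq$ for $t\ge1$. All derivatives of $\widehat Q$ are bounded by $1$, since $Q$ is a probability density in the unit ball. Consequently,

$$
|\partial^\gamma(1/\widehat Q)|\le C_\gamma(1+|\xi|)^{1-|\gamma|}.
$$

For $|\gamma|=n+3$, the distributions $x^\gamma P$ and $x^\gamma\nabla P$ thus have integrable Fourier transforms. This proves (2.3).

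Finally, $0\le1-\widehat Q(\xi)\le\min\{1,|\xi|\}\le C|\xi|\widehat Q(\xi)$. Plancherel's theorem gives (2.4). ∎

### 2.3. Energies

**Assumption 2.3 (Coefficient).** Let $K>1$. The field $\mathbb A$ is measurable, and each $\mathbb A(x)$ is a symmetric linear map on $\mathbb R^{n\times n}$ with

$$
K^{-1}|A|^2\le \mathbb A(x)A:A\le K|A|^2\qquad\text{for all }A\in\mathbb R^{n\times n}.
$$

Bounds $\mu_1\le\mathbb A\le\mu_2$ reduce to these, with $K=\sqrt{\mu_2/\mu_1}$, after multiplying $\mathbb A$ by a constant. From now on $\alpha\in(0,1)$ is given by (1.1). We write

$$
\mathcal Y(u,v)=\int_\Omega\mathbb A\nabla u:\nabla v\,dx,\qquad \|u\|_{\mathcal Y}^2=\mathcal Y(u,u).
$$

For two matrices of the same size, define the quadratic form

$$
\mathcal C(A,\sigma)=2\,\sigma:A-\alpha\big(|A|^2+|\sigma|^2\big).
$$

It characterizes the gradient–flux pairs that an admissible coefficient can produce.

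**Lemma 2.4.** Let $A,\sigma:\Omega\to\mathbb R^{n\times n}$ be measurable. There is an $\mathbb A$ satisfying Assumption 2.3 with $\sigma=\mathbb AA$ a.e. if and only if $\mathcal C(A,\sigma)\ge0$ a.e.

*Proof.* Put $\ell=(K-K^{-1})/2$ and $Y=\sigma-\alpha^{-1}A$. Since $\alpha^{-1}=(K+K^{-1})/2$, we have

$$
\mathcal C(A,\sigma)=\alpha(\ell^2|A|^2-|Y|^2).
$$

The bounds in Assumption 2.3 say that $\mathbb A-\alpha^{-1}I$ has operator norm at most $\ell$. This proves necessity.

Conversely, suppose $|Y|\le\ell|A|$. Where $Y=0$, take $\mathbb A=\alpha^{-1}I$. Elsewhere take $\mathbb A=\alpha^{-1}I+\frac{|Y|}{|A|}\mathbb H$. Here $\mathbb H$ is the hyperplane reflection exchanging $A/|A|$ and $Y/|Y|$, or the identity if these coincide. This field is symmetric, measurable and has the required properties. ∎

The local and nonlocal solution maps $S:L^2\to H^1_0(\Omega;\mathbb R^n)$ and $S_\delta:L^2\to X_\delta$ are defined by

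$$
\mathcal Y(Sg,v)=\langle g,v\rangle\quad(v\in H^1_0),\qquad 
\mathcal Y(\mathcal Q_\delta S_\delta g,\mathcal Q_\delta v)=\langle g,v\rangle\quad(v\in X_\delta). \tag{2.6}
$$

By (2.1), these are the Euler–Lagrange equations of the two energies. The Lax–Milgram theorem shows that both maps are well defined. They are bounded and symmetric on $L^2(\Omega;\mathbb R^n)$.

## 3. Optimal control

The cost functional is

$$
\mathcal F(u,g)=\int_\Omega F(x,u)\,dx+\int_\Omega\Lambda|g|^2\,dx .
$$

**Assumption 3.1 (Cost).**

1. The set $Z_{\rm ad}=\{g\ |\ \mathfrak a\le g\le\mathfrak b\text{ componentwise a.e.}\}$ is nonempty, with $\mathfrak a,\mathfrak b\in L^\infty(\Omega;\mathbb R^n)$.
2. The weight $\Lambda\in L^\infty(\Omega)$ satisfies $\Lambda\ge\Lambda_0>0$.
3. The integrand $F(x,v)$ is measurable in $x$, and convex and differentiable in $v$. The map $\nabla_vF(x,\cdot)$ is Lipschitz uniformly in $x$. Moreover, $F(\cdot,0)\in L^1$ and $\nabla_vF(\cdot,0)\in L^2$.

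The differentiability conditions are additional to the hypotheses of [5]. They hold for the tracking cost $F=\frac12|v-u_{\rm des}(x)|^2$ with $u_{\rm des}\in L^2$.

**Problem 3.2 (Nonlocal problem).** Minimize $j_\delta(g)=\mathcal F(S_\delta g,g)$ over $Z_{\rm ad}$.

**Problem 3.3 (Local problem).** Minimize $j(g)=\mathcal F(Sg,g)$ over $Z_{\rm ad}$.

Both functionals are continuous and strongly convex on $L^2$, so they have unique minimizers $\bar g_\delta$ and $\bar g$. We put $\bar u_\delta=S_\delta\bar g_\delta$ and $\bar u=S\bar g$. The nonlocal optimality condition is

$$
\langle j_\delta'(\bar g_\delta),g-\bar g_\delta\rangle\ge0\quad(g\in Z_{\rm ad}),\qquad j_\delta'(g)=S_\delta\big[\nabla_vF(\cdot,S_\delta g)\big]+2\Lambda g. \tag{3.1}
$$

The local one has the same form.

## 4. Asymptotic analysis

Assumptions 2.1 and 2.3 are in force throughout this section.

### 4.1. Energy in the boundary layer

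**Theorem 4.1 (Boundary decay).** There is $C=C(\Omega,K)$ such that, for all $g\in L^2(\Omega;\mathbb R^n)$ and $r>0$, the function $u=Sg$ satisfies

$$
\int_{\Gamma_r}\Big(|\nabla u|^2+\frac{|u|^2}{r^2}\Big)dx\le Cr^\alpha\|g\|^2 .
$$

*Proof.* There are a Lipschitz function $\tau$ on $\overline\Omega$ and $r_0\in(0,1)$ such that

$$
-\Delta\tau\ge0\ \text{ in }\Omega,\qquad cd\le\tau\le Cd,\qquad |\nabla\tau|\ge c\ \text{ a.e. in }\{\tau<2r_0\}.
$$

If $\Omega$ is convex, take the concave function $\tau=d$. If $\Omega$ is $C^2$, solve $-\Delta\tau=1$ with zero boundary values; then $\tau\in C^1(\overline\Omega)$ and Hopf's lemma applies.

For $r<r_0$ set

$$
h=\tau+2r-re^{-\tau/r},\qquad \varphi=h^{-\alpha}.
$$

Then $\tau+r\le h\le\tau+2r$. The derivatives of $h$ with respect to $\tau$ are $h'=1+e^{-\tau/r}$ and $h''=-r^{-1}e^{-\tau/r}$.

Let $\sigma=\mathbb A\nabla u$ and $Z=\sigma+\nabla u$. The inequality $\mathcal C(\nabla u,\sigma)\ge0$ is equivalent to

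$$
\sigma:\nabla u\ge\frac{\alpha}{2(1+\alpha)}|Z|^2 .
$$

Test the equation with $\varphi u$ and minimize pointwise over $Z$:

$$
\begin{aligned}
\int\varphi\, g\cdot u
&=\int\Big(\varphi\,\sigma:\nabla u+Z:(u\otimes\nabla\varphi)-\tfrac12\nabla\varphi\cdot\nabla|u|^2\Big)\\
&\ge-\frac{1+\alpha}{2\alpha}\int\frac{|\nabla\varphi|^2}{\varphi}|u|^2-\frac12\int\nabla\varphi\cdot\nabla|u|^2\\
&=-\frac{\alpha(1+\alpha)}2\int h^{-\alpha-2}(h')^2|\nabla\tau|^2|u|^2+\frac\alpha2\int h^{-\alpha-1}h'\,\nabla\tau\cdot\nabla|u|^2 .
\end{aligned}
$$

By the product rule, the last line equals

$$
\frac\alpha2\int\nabla\tau\cdot\nabla\big(h^{-\alpha-1}h'|u|^2\big)+\frac\alpha2\int h^{-\alpha-1}(-h'')|\nabla\tau|^2|u|^2 .
$$

The terms containing $(h')^2$ match exactly, and this is what determines the exponent. The first integral is nonnegative, because $\tau$ is Lipschitz and superharmonic and $0\le h^{-\alpha-1}h'|u|^2\in W^{1,1}_0(\Omega)$.

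On the other hand, $\varphi\le C/d$. Hardy's inequality and the energy estimate give

$$
\int\varphi\, g\cdot u\le C\|g\|\,\|u/d\|\le C\|g\|^2.
$$

On $\{\tau<2r\}$ we have $h\le4r$ and $-h''\ge e^{-2}/r$. We conclude that

$$
\int_{\{\tau<2r\}}|u|^2\le Cr^{2+\alpha}\|g\|^2 .
$$

Now test the equation with $\eta^2u$, where $\eta=\min\{1,(2-\tau/r)_+\}$. Young's inequality gives

$$
\int_{\{\tau<r\}}|\nabla u|^2\le Cr^{-2}\int_{\{\tau<2r\}}|u|^2+Cr^2\|g\|^2\le Cr^\alpha\|g\|^2 .
$$

Since $\tau$ and $d$ are comparable, the theorem follows for small $r$. For the remaining $r$ it follows from $\|u\|_{H^1}\le C\|g\|$. ∎

### 4.2. Convergence of states

No interior regularity is needed, because $\mathcal Q_\delta$ can be inverted. The approximation error comes only from restoring the boundary condition.

**Lemma 4.2 (Approximation).** For all $g\in L^2(\Omega;\mathbb R^n)$,

$$
\inf_{v\in V_\delta}\|\nabla(Sg-v)\|^2\le C\delta^\alpha\|g\|^2 .
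$$

*Proof.* Let $u=Sg$ and define

$$
\tilde u=\min\{1,(d/\delta-4)_+\}\,u,\qquad \chi=\min\{1,(d/\delta-2)_+\},\qquad f=\mathcal P_\delta\tilde u .
$$

Theorem 4.1 with $r=5\delta$ gives $\|\nabla(u-\tilde u)\|^2\le C\delta^\alpha\|g\|^2$. Since $f\in H^s$ and $\chi$ is bounded and Lipschitz, $\chi f\in X_\delta$. Thus $v=\mathcal Q_\delta(\chi f)$ belongs to $V_\delta$, and

$$
\tilde u-v=\mathcal Q_\delta\big((1-\chi)f\big).
$$

The function $1-\chi$ is supported in $\{d\le3\delta\}$, and $\tilde u$ is supported in $\{d\ge4\delta\}$. For $x$ in the first set and $y$ in the second, $|x-y|\ge d(y)/4\ge\delta$. For such $x$, (2.3) yields

$$
|f(x)|+\delta|\nabla f(x)|\le C\int\frac{\delta^3|\tilde u(y)|}{|x-y|^{n+3}}\,dy
\le C\int_{|x-y|\ge\delta}\frac{\delta}{|x-y|^{n+1}}\,\frac{\delta^2|\tilde u(y)|}{d(y)^2}\,dy .
$$

The last convolution kernel has an $L^1$ norm independent of $\delta$. We apply Young's convolution inequality, and then Theorem 4.1 on dyadic layers:

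$$
\|\nabla((1-\chi)f)\|^2\le C\delta^2\int_{\{d\ge4\delta\}}\frac{|u|^2}{d^4}
\le C\delta^2\sum_{k\ge2}(2^k\delta)^{\alpha-2}\|g\|^2\le C\delta^\alpha\|g\|^2 .
$$

The lemma follows, since $\mathcal Q_\delta$ commutes with $\nabla$ and is a contraction on $L^2$. ∎

Let $\Pi_\delta$ be the $\mathcal Y$-orthogonal projection of $H^1_0(\Omega;\mathbb R^n)$ onto $V_\delta$, and set $R_\delta=(I-\Pi_\delta)S$. Then

$$
\langle f,R_\delta g\rangle=\mathcal Y\big((I-\Pi_\delta)Sf,(I-\Pi_\delta)Sg\big),
$$

so $R_\delta$ is symmetric and nonnegative on $L^2$. By (2.2) and Lemma 4.2,

$$
K^{-1}\int_{\Gamma_{(1-b_1)\delta}}|\nabla Sg|^2\ \le\ \langle g,R_\delta g\rangle=\|(I-\Pi_\delta)Sg\|_{\mathcal Y}^2\ \le\ C\delta^\alpha\|g\|^2 . \tag{4.1}
$$

In particular, $\|R_\delta\|\le C\delta^\alpha$.

**Theorem 4.3 (Rate for the state equation).** We have

$$
\|S-S_\delta-R_\delta\|\le C\delta. \tag{4.2}
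$$

Moreover, $\|S-S_\delta\|\le C\delta^\alpha$, and $\|D^s_\delta S_\delta g-\nabla Sg\|\le C\delta^{\alpha/2}\|g\|$ for all $g\in L^2$.

*Proof.* Put $v_\delta=\mathcal Q_\delta S_\delta g\in V_\delta$. For $v\in X_\delta$, (2.6) and (2.4) give

$$
\mathcal Y(v_\delta-\Pi_\delta Sg,\mathcal Q_\delta v)=\langle g,v-\mathcal Q_\delta v\rangle\le C\delta\|g\|\,\|\nabla\mathcal Q_\delta v\| .
$$

Choosing $\mathcal Q_\delta v=v_\delta-\Pi_\delta Sg$, we get $\|v_\delta-\Pi_\delta Sg\|_{H^1}\le C\delta\|g\|$. Hence $\|\nabla v_\delta\|\le C\|g\|$, and (2.4) gives $\|S_\delta g-v_\delta\|\le C\delta\|g\|$. These estimates prove (4.2). The other claims follow from (4.1) and $D^s_\delta S_\delta g=\nabla v_\delta$. ∎

### 4.3. Convergence of optimal pairs

**Theorem 4.4 (Rate for the control problem).** Let $\Omega$ be bounded and convex or $C^2$, and let Assumptions 2.1, 2.3 and 3.1 hold. Then the solutions of Problems 3.2 and 3.3 satisfy (1.2) for all $\delta\in(0,1]$. The constant can be chosen independently of $s\in[s_0,1)$. In particular, the optimal pairs and values converge along every path $(s,\delta)\to(1,0)$.

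*Proof.* The set $Z_{\rm ad}$ is bounded in $L^2$. Theorem 4.3 and Assumption 3.1 therefore give

$$
|j_\delta(g)-j(g)|+\|j_\delta'(g)-j'(g)\|\le C\delta^\alpha\qquad(g\in Z_{\rm ad}).
$$

This bounds the difference of the optimal values. Strong convexity and the two optimality conditions yield

$$
2\Lambda_0\|\bar g_\delta-\bar g\|^2\le\langle j_\delta'(\bar g_\delta)-j_\delta'(\bar g),\bar g_\delta-\bar g\rangle\le\langle j'(\bar g)-j_\delta'(\bar g),\bar g_\delta-\bar g\rangle .
$$

Thus $\|\bar g_\delta-\bar g\|\le C\delta^\alpha$. For the states and their gradients, apply Theorem 4.3 to $\bar g_\delta$ and use $\|S(\bar g_\delta-\bar g)\|_{H^1}\le C\delta^\alpha$. All constants depend on $s$ only through Lemma 2.2. ∎

## 5. Lower bounds

In this section we write $x=(y,t,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ and fix

$$
\Omega=\{y^2+t^2<1,\ t>0\}\times(0,\pi)^{n-2},\qquad Z_{\rm ad}=\{g\ |\ |g_i|\le1,\ i=1,\dots,n\}. \tag{5.1}
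$$

This domain is convex. We use polar coordinates $(\varrho,\theta)$ in the $(y,t)$-plane and put $\Xi(z)=\prod_i\sin z_i$, with $\Xi=1$ if $n=2$.

**Theorem 5.1 (Limits on the rate).** For every $K>1$ there are $n_K\in\mathbb N$ and $c_K>0$ with the following property. Suppose that one of these conditions holds:

- (a) $n\ge n_K$ and $\beta=\alpha+e^{-c_K\sqrt n}$;
- (b) $n\ge2$, $K>2$ and $\beta=2/K$;
- (c) $n\ge2$, $K>1+\sqrt2$ and $\beta=\frac8\pi\arctan\frac1K$.

Then, with the data (5.1), there are a coefficient satisfying Assumption 2.3 and a quadratic tracking cost satisfying Assumption 3.1 for which the following holds. For every $s\in(0,1)$ and every kernel as in Assumption 2.1, each of

$$
\|\bar g_\delta-\bar g\|,\qquad\|\bar u_\delta-\bar u\|,\qquad\|D^s_\delta\bar u_\delta-\nabla\bar u\|^2,\qquad\mathcal F(\bar u_\delta,\bar g_\delta)-\mathcal F(\bar u,\bar g) \tag{5.2}
$$

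is at least $c\delta^\beta$ for all small $\delta$. In case (c), the coefficient is scalar and takes only the values $K$ and $K^{-1}$.

We first reduce the theorem to the construction of an eigenfunction with enough energy near the boundary.

### 5.1. From eigenfunctions to control problems

**Proposition 5.2.** Let $\mathbb A$ satisfy Assumption 2.3, and let $\omega$ be measurable with $c\le\omega\le C$. Suppose that $\phi\in H^1_0\cap L^\infty(\Omega;\mathbb R^n)$, $\mu>0$ and $\beta\in(0,1)$ satisfy

$$
-\operatorname{div}(\mathbb A\nabla\phi)=\mu\omega\phi,\qquad \int_{\Gamma_r}|\nabla\phi|^2\ge cr^\beta\quad\text{for small }r. \tag{5.3}
$$

Let $\lambda>0$ with $\lambda\ne\mu^{-2}$, let $\kappa>0$ be sufficiently small, and take

$$
\mathcal F(u,g)=\frac12\int_\Omega\omega|u-\kappa\phi|^2+\frac\lambda2\int_\Omega\omega^{-1}|g|^2 .
$$

Then each quantity in (5.2) is at least $c\delta^\beta$ for small $\delta$.

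*Proof.* We work with the product $(f_1,f_2)=\int\omega f_1\cdot f_2$ and its norm $\|\cdot\|_\omega$, and normalize $\|\phi\|_\omega=1$. Substitute $g=\omega f$. The operators $Tf=S(\omega f)$ and $T_\delta f=S_\delta(\omega f)$ are symmetric for this product and uniformly bounded. We have $T\phi=m\phi$ with $m=1/\mu$. The reduced cost becomes

$$
J_\delta(f)=\tfrac12\|T_\delta f-\kappa\phi\|_\omega^2+\tfrac\lambda2\|f\|_\omega^2 .
$$

The unconstrained local minimizer is $\bar f=\gamma\phi$, where $\gamma=\kappa m/(\lambda+m^2)$. We take $\kappa$ so small that $2\omega\bar f\in Z_{\rm ad}$. Then $\bar g=\omega\bar f$ and $\bar u=\gamma m\phi$. The bound for the gradients follows at once from (2.2) and (5.3).

Set $E=(T-T_\delta)\phi$ and $\varepsilon=(E,\phi)$. By (4.2),

$$
E=R_\delta(\omega\phi)+O(\delta)\ \text{ in }L^2,\qquad \varepsilon=\langle\omega\phi,R_\delta(\omega\phi)\rangle+O(\delta).
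$$

Since $R_\delta$ is nonnegative, $\|R_\delta g\|^2\le\|R_\delta\|\langle g,R_\delta g\rangle$. Using (4.1), (5.3) and $\beta<1$, we obtain

$$
\varepsilon\ge c\delta^\beta,\qquad \|E\|_\omega^2=o(\varepsilon). \tag{5.4}
$$

Let $\zeta=\bar g_\delta/\omega-\bar f$. From $T_\delta\phi=m\phi-E$ we compute

$$
G:=J_\delta'(\bar f)=(\kappa-\gamma m)E-\gamma T_\delta E,\qquad G_*:=J_\delta'(\bar f+\zeta)=G+(T_\delta^2+\lambda)\zeta .
$$

Testing the optimality condition with $\bar f$ gives $\lambda\|\zeta\|_\omega\le\|G\|_\omega$. Hence $G$, $\zeta$ and $G_*$ all have norm $O(\|E\|_\omega)$. Testing it with $0$ and $2\bar f$ gives $(G_*,\pm\bar f-\zeta)\ge0$, so

$$
\gamma|(G_*,\phi)|\le\|G_*\|_\omega\|\zeta\|_\omega=o(\varepsilon).
$$

On the other hand, symmetry of $T_\delta$ and (5.4) give

$$
(G_*,\phi)=(\kappa-2\gamma m)\varepsilon+(\lambda+m^2)(\zeta,\phi)+o(\varepsilon).
$$

It follows that

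$$
(\zeta,\phi)=-\frac{\kappa(\lambda-m^2)}{(\lambda+m^2)^2}\,\varepsilon+o(\varepsilon).
$$

Since $\bar u_\delta-\bar u=T_\delta\zeta-\gamma E$, we also have

$$
(\bar u_\delta-\bar u,\phi)=m(\zeta,\phi)-\gamma\varepsilon+o(\varepsilon)=-\frac{2\kappa\lambda m}{(\lambda+m^2)^2}\,\varepsilon+o(\varepsilon).
$$

Finally, $J_\delta(\bar f+\zeta)=J_\delta(\bar f)+O(\|E\|_\omega^2)$. Expanding $J_\delta(\bar f)$ gives

$$
\mathcal F(\bar u_\delta,\bar g_\delta)-\mathcal F(\bar u,\bar g)=\gamma(\kappa-\gamma m)\varepsilon+o(\varepsilon)=\frac{\kappa^2\lambda m}{(\lambda+m^2)^2}\,\varepsilon+o(\varepsilon).
$$

The three leading coefficients are nonzero, and the last is positive. Now (5.4) completes the proof. ∎

### 5.2. A nearly extremal field in the half-plane

We start from one tangential frequency, with profiles for which $\mathcal C$ is positive on average over all scales. We then place many rescaled copies in different components. Their sum turns this average into a pointwise inequality.

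**Lemma 5.3.** There are $M_K\in\mathbb N$ and $c_K'>0$ such that the following holds whenever

$$
M\ge M_K,\qquad \alpha+e^{-c_K'\sqrt M}\le\beta\le\tfrac12(1+\alpha).
$$

There exist $C^1$ maps $U,\Psi:\mathbb R\times(0,\infty)\to\mathbb R^{2M}$ and constants $c_0,C_0>0$ such that, with $\nabla U=(\partial_yU,\partial_tU)$ and $\Sigma=(-\partial_t\Psi,\partial_y\Psi)$,

$$
|U|\le C_0t^{\frac{1+\beta}2},\qquad|\Psi|\le C_0,\qquad|\nabla U|+|\Sigma|\le C_0t^{\frac{\beta-1}2}, \tag{5.5}
$$

$$
\mathcal C(\nabla U,\Sigma)\ge c_0t^{\beta-1}-C_0. \tag{5.6}
$$

*Proof.* In this proof $c$ and $C$ depend only on $K$. In particular, they are uniform in $M$ and in $\beta\in[\alpha,\frac12(1+\alpha)]$.

*Step 1: the profiles.* Define

$$
b(t)=\int_0^\infty r^{\beta/2}e^{-r-t^2/(4r)}dr,\qquad a(t)=-b'(t)=\frac t2\int_0^\infty r^{\beta/2-1}e^{-r-t^2/(4r)}dr .
$$

The identity $\int_0^\infty\partial_r\big(r^{\beta/2}e^{-r-t^2/(4r)}\big)dr=0$ gives $b''=b+(1+\beta)b'/t$. Thus

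$$
b'+a=0,\qquad a'+b=(1+\beta)\,a/t . \tag{5.7}
$$

Both functions are holomorphic for $|\arg t|<\pi/4$. If $|\arg t|\le\pi/8$, then

$$
\operatorname{Re}\Big(r+\frac{t^2}{4r}\Big)\ge r+\frac{|t|^2}{8r}\ge\frac r2+\frac{|t|}2.
$$

Together with (5.7), this gives, in the same sector,

$$
|a|\le C|t|e^{-|t|/2},\qquad |a|+|a'|+|b|+|b'|\le Ce^{-|t|/4}. \tag{5.8}
$$

Let $I=\int_0^\infty t^{-\beta-2}a^2\,dt$, which satisfies $c\le I\le C$. We integrate by parts twice and use (5.7). The boundary terms vanish by (5.8), so

$$
\int_0^\infty t^{-\beta}(ab)'\,dt=\beta\int_0^\infty t^{-\beta-1}a\Big((1+\beta)\frac at-a'\Big)dt=\frac{\beta(1+\beta)}2\,I .
$$

Squaring and adding the equations (5.7) gives

$$
a^2+a'^2+b^2+b'^2=(1+\beta)^2\frac{a^2}{t^2}-2(ab)'.
$$

The integral of this expression against $t^{-\beta}$ is therefore $(1+\beta)I$. Hence the function

$$
N=2(ab)'-\alpha\big(a^2+a'^2+b^2+b'^2\big)
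$$

satisfies

$$
\int_0^\infty t^{-\beta}N(t)\,dt=(\beta-\alpha)(1+\beta)I\ge c(\beta-\alpha). \tag{5.9}
$$

*Step 2: discretizing the scales.* Put $H(\xi)=e^{(1-\beta)\xi}N(e^\xi)$. Its integral over $\mathbb R$ is the integral in (5.9). The function $H$ is holomorphic near the strip $|\operatorname{Im}\xi|\le\pi/8$, where $|H(\xi)|\le Ce^{-c|\operatorname{Re}\xi|}$ by (5.8). Shifting the contour gives $|\widehat H(k)|\le Ce^{-\pi|k|/8}$.

Let $h=M^{-1/2}$. The Poisson summation formula yields

$$
h\sum_{j\in\mathbb Z}H(\xi+jh)\ge c(\beta-\alpha)-Ce^{-c\sqrt M}\qquad(\xi\in\mathbb R). \tag{5.10}
$$

*Step 3: the field.* Identify $\mathbb R^{2M}$ with $\mathbb C^M$, and index its standard basis $\mathbf e_j$ modulo $M$. With $k_j=e^{jh}$, define $U=\sum_{j\ge0}U_j$ and $\Psi=\sum_{j\ge0}\Psi_j$, where

$$
U_j=k_j^{-\frac{1+\beta}2}a(k_jt)\,e^{ik_jy}\mathbf e_j,\qquad \Psi_j=-i\,k_j^{-\frac{1+\beta}2}b(k_jt)\,e^{ik_jy}\mathbf e_j .
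$$

The contribution of the $j$-th term to $(\nabla U,\Sigma)$ is

$$
Z_j=(\partial_yU_j,\partial_tU_j,-\partial_t\Psi_j,\partial_y\Psi_j)=k_j^{\frac{1-\beta}2}\,(ia,\,a',\,ib',\,b)(k_jt)\;e^{ik_jy}\mathbf e_j .
$$

Write $\xi_j=\log t+jh$. Using the real inner product of $\mathbb C^M$ and (5.8), we find

$$
\mathcal C(Z_j)=k_j^{1-\beta}N(k_jt)=t^{\beta-1}H(\xi_j),\qquad |Z_j|+\frac{|U_j|}t\le Ct^{\frac{\beta-1}2}e^{-c|\xi_j|}.
$$

Also $|\Psi_j|\le Ck_j^{-1/2}$. So both series converge locally in $C^1$, and (5.5) holds.

Two terms $Z_j$ and $Z_l$ interact in the quadratic form $\mathcal C$ only if $M$ divides $j-l$. Since $|\xi_j|+|\xi_l|\ge\frac12|\xi_j|+\frac12|j-l|h$, the cross terms have total size at most

$$
Ct^{\beta-1}\sum_{j\ge0}e^{-c|\xi_j|/2}\sum_{q\ge1}e^{-cqMh/2}\le Ch^{-1}t^{\beta-1}e^{-c\sqrt M/2}.
$$

The indices $j<0$ appear in (5.10) but not in $U$. Their contribution is at most $\sum_{j<0}k_j^{1-\beta}|N(k_jt)|\le C/h$. Combining these bounds with (5.10), we get

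$$
h\,\mathcal C(\nabla U,\Sigma)\ge t^{\beta-1}\Big(c(\beta-\alpha)-Ce^{-c\sqrt M}\Big)-C .
$$

The bracket is positive if $c_K'$ is small enough and $M_K$ is large enough. This proves (5.6). ∎

### 5.3. Construction of the eigenfunctions

Let $\mathsf J_\nu$ be the Bessel function of the first kind of order $\nu$, and let $\mathsf j_\nu$ be its first positive zero.

*Proof of Theorem 5.1.* By Proposition 5.2, it suffices to produce $\mathbb A$, $\omega$ and $\phi$ satisfying (5.3), with $\beta<1$.

**Case (a).** Take $M=\lfloor(n-1)/2\rfloor$ and $c_K=c_K'/2$. For large $n$ we have $M\ge n/4$, and Lemma 5.3 applies to $\beta=\alpha+e^{-c_K\sqrt n}$. We cut off its field and use one further component to absorb the resulting errors.

The function

$$
\phi_0=\mathsf J_1(\mathsf j_1\varrho)\sin\theta\;\Xi(z)
$$

is smooth on $\overline\Omega$ and vanishes on $\partial\Omega$. It solves $-\Delta\phi_0=\mu\phi_0$ with $\mu=\mathsf j_1^2+n-2$. Its gradient is nonzero at the boundary point $x_0=(0,0,\frac\pi2,\dots,\frac\pi2)$.

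Choose a small open cube $\mathcal O$ centered at $x_0$, with sides parallel to the axes, such that $\mathcal O\cap\Omega=\mathcal O\cap\{t>0\}$ and $|\nabla\phi_0|\ge c$ on this set. Let $\eta\in C_c^\infty(\mathcal O;[0,1])$ equal $1$ near $x_0$.

Set $u_1=\eta U$. Let $\sigma_1$ be the $2M\times n$ matrix field whose $y$-column and $t$-column are, respectively,

$$
-\partial_t(\eta\Psi)\qquad\text{and}\qquad\partial_y(\eta\Psi)+\mu\int_t^\infty u_1(y,t',z)\,dt',
$$

and whose other columns vanish. Then $-\operatorname{div}\sigma_1=\mu u_1$ in the sense of distributions in $\Omega$. Both fields vanish in $\Omega\setminus\mathcal O$. By (5.5), $u_1\in H^1_0\cap L^\infty$ and $\sigma_1\in L^2$.

Extend $\nabla U$ and $\Sigma$ by zero $z$-columns. Again by (5.5), the difference $(\nabla u_1,\sigma_1)-\eta(\nabla U,\Sigma)$ is bounded. With $X=\eta\, t^{(\beta-1)/2}$, inequality (5.6) therefore gives

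$$
\mathcal C(\nabla u_1,\sigma_1)\ge c_0X^2-CX-C\ge-C_1\qquad\text{in }\mathcal O\cap\Omega .
$$

Define

$$
\phi=(u_1,\,L\phi_0,\,0),\qquad \sigma=(\sigma_1,\,L\nabla\phi_0,\,0),
$$

where the blocks of $\sigma$ are stacked as rows, and the last block is absent if $n=2M+1$. Then $-\operatorname{div}\sigma=\mu\phi$. The form $\mathcal C$ is additive over rows, so for large $L$,

$$
\mathcal C(\nabla\phi,\sigma)\ge-C_1\mathbf 1_{\mathcal O}+2(1-\alpha)L^2|\nabla\phi_0|^2\ge0\qquad\text{in }\Omega .
$$

Lemma 2.4 provides a coefficient satisfying Assumption 2.3 with $\sigma=\mathbb A\nabla\phi$. Thus the equation in (5.3) holds with $\omega=1$.

Young's inequality gives $\mathcal C(A,\sigma)\le|A|^2/\alpha$. Hence (5.6) implies $|\nabla\phi|^2\ge ct^{\beta-1}$ near $x_0$. Since $d\le t$, integration over $0<t<r$ gives the lower bound in (5.3).

**Cases (b) and (c).** The restrictions on $K$ are equivalent to $\beta<1$. Put $\nu=\beta/2$ and

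$$
\phi=\mathsf J_\nu(\mathsf j_\nu\varrho)\,\Theta(\theta)\,\Xi(z)\,e_1 .
$$

In case (b), take $\Theta=\sin\theta$ and

$$
\mathbb AA=A\big(KI-(K-K^{-1})\,e_\theta\otimes e_\theta\big),
$$

where $e_\theta$ is the angular unit vector. The operator $\operatorname{div}(\mathbb A\nabla\,\cdot)$ acts on each component as

$$
K\big(\partial_\varrho^2+\varrho^{-1}\partial_\varrho+\Delta_z\big)+K^{-1}\varrho^{-2}\partial_\theta^2 .
$$

Since $\nu=1/K$, Bessel's equation gives the equation in (5.3) with $\omega=1$ and $\mu=K(\mathsf j_\nu^2+n-2)$.

In case (c), let $\omega=K$ for $|\theta-\frac\pi2|<\frac\pi4$ and $\omega=K^{-1}$ otherwise, and put $\mathbb A=\omega I$. Let $\Theta$ be even about $\frac\pi2$, with

$$
\Theta=\sin(\nu\theta)\ \text{ on }[0,\tfrac\pi4],\qquad \Theta=K^{-1}\cos\big(\nu(\theta-\tfrac\pi2)\big)\ \text{ on }[\tfrac\pi4,\tfrac\pi2].
$$

Because $\tan(\nu\pi/4)=1/K$, both $\Theta$ and $\omega\Theta'$ are continuous. So $-(\omega\Theta')'=\nu^2\omega\Theta$ weakly, and the equation in (5.3) holds with $\mu=\mathsf j_\nu^2+n-2$.

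In both cases the singular set $\{\varrho=0\}$ lies in $\partial\Omega$. The function $\phi$ is continuous on $\overline\Omega$, vanishes on $\partial\Omega$ and satisfies $|\nabla\phi|\le C\varrho^{\nu-1}$. Hence $\phi\in H^1_0\cap L^\infty$. For small $r$,

$$
\int_{\Gamma_r}|\nabla\phi|^2\ge\int_{\Omega\cap\{\varrho<r\}}|\partial_\varrho\phi|^2\ge cr^{2\nu}=cr^\beta .
$$

This proves (5.3) and completes the proof. ∎

**Remark 5.4.** The eigenfunctions of case (a) also show that the exponent in Theorem 4.1 is the largest one valid in all dimensions. That statement concerns local elliptic systems only.

## 6. Conclusion and future work

Let $\alpha_n(K)$ be the supremum of the exponents for which (1.2) holds in dimension $n$ for all data allowed in Theorem 4.4. We have shown that $\alpha_n(K)\ge 2K/(K^2+1)$ for all $n\ge2$ and $K>1$, and that

$$
\lim_{n\to\infty}\alpha_n(K)=\frac{2K}{K^2+1}\quad(K>1),\qquad\qquad \alpha_n(K)\le\frac2K\quad(n\ge2,\ K>2).
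$$

The exact value of $\alpha_n(K)$ for fixed $n$ remains open. Lemma 5.3 uses only two space variables, and it needs a large dimension only to have many components. For a single equation in the plane, the corresponding question is closely tied to the sharpness of the bounds in [12].

For the weighted Laplacian class of [5] and $K>1+\sqrt2$, our results place the best exponent between $2K/(K^2+1)$ and $\frac8\pi\arctan\frac1K$. It would be interesting to close this gap. We have not treated growth exponents $p\ne2$, or the limit $s\to1^-$ at a fixed horizon.
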